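\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{\textbf{Proximal-gradient algorithms in the Wasserstein space\\ without generalized geodesics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of the Wasserstein proximal-gradient algorithm assumes that the nonsmooth term is convex along generalized geodesics with arbitrary base point. This excludes natural constraints, such as being Gaussian or being a product measure. We show that convexity along geodesics is enough, although the proximal map can then be discontinuous and a step can increase the distance to a minimizer. If the smooth potential has an $L$-Lipschitz gradient and the stepsizes are not summable and satisfy $\sup_n\tau_n<1/L$, the iterates converge weakly to a minimizer and the values converge at the Hilbertian rate. The same holds for inexact steps, under a weaker condition on the errors than the known one. The range of stepsizes is sharp: convergence can fail already for $\tau=1/L$.
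\end{abstract}

\section{Introduction}

Given a smooth convex function $F:\R^d\to\R$ and a functional $\cH$ on the Wasserstein space $\cP_2(\R^d)$, the proximal-gradient algorithm looks for a minimizer of
\[
\cG=\cE_F+\cH,\qquad \cE_F(\mu)=\int F\,d\mu .
\]
It alternates a gradient step for $F$ with a Jordan--Kinderlehrer--Otto (JKO) step \cite{JKO} for $\cH$:
\begin{equation}\label{eq:PG}
\begin{gathered}
\mu_{n+1}\in S_{\tau_n}(\mu_n):=J_{\tau_n,\cH}\big((I-\tau_n\nabla F)_\#\mu_n\big),\\
J_{\tau,\cH}(\eta):=\argmin_{\nu\in\cP_2(\R^d)}\Big\{\cH(\nu)+\frac1{2\tau}W_2^2(\nu,\eta)\Big\}.
\end{gathered}
\end{equation}
The scheme was proposed by Wibisono \cite{Wib}, and Salim, Korba and Luise \cite{SKL} obtained convergence rates. Di Marino, Naldi and Villa \cite{DNV} proved weak convergence of the iterates, allowing variable stepsizes and inexact JKO steps.

Both \cite{SKL} and \cite{DNV} require $\cH$ to be convex along generalized geodesics and finite only on absolutely continuous measures. The relevant base point is the input of the JKO step, which need not lie in the domain of $\cH$. For this reason \cite{DNV} asks for convexity with respect to \emph{every} base point, which is more than the classical definition in \cite{AGS}. Under this assumption the JKO map is now known to be nonexpansive \cite{CCF}. Without it the map can be multivalued and discontinuous, as the projection onto two-point measures shows, see \cite[Section 3.1]{DNV} and \cite[Remark 1.7]{DFN}.

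The distinction matters in constrained problems. Gaussian measures and product measures, two standard families in variational inference, form geodesically convex sets that fail the stronger condition (Example~\ref{ex:families}). The algorithms in \cite{Diao,JCP} avoid the difficulty by using gradients adapted to the family. In \eqref{eq:PG}, on the other hand, the forward step can leave the constraint at every iteration, by an amount that does not vanish at the solution. We therefore ask whether the algorithm converges when $\cH$ is only convex along geodesics, and for which stepsizes.

\subsection{Exact proximal-gradient}

We write $\sigma_n:=\sum_{i=0}^{n-1}\tau_i$ and work under the following hypotheses.
\begin{itemize}
\item[\textbf{(H1)}] $F$ is convex and differentiable, and $\nabla F$ is $L$-Lipschitz, with $L>0$.
\item[\textbf{(H2)}] $\cH:\cP_2(\R^d)\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex along geodesics.
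\item[\textbf{(H3)}] $\argmin\cG\neq\emptyset$.
\end{itemize}
The weak topology $\tau_{w,2}$ used below is recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Convergence of the exact scheme]\label{thm:exact}
Assume (H1)--(H3). Let $\tau_n>0$ satisfy $\sum_n\tau_n=\infty$ and $\ell:=L\sup_n\tau_n<1$. Then every sequence satisfying \eqref{eq:PG} converges in $\tau_{w,2}$, and hence in $W_p$ for all $p\in[1,2)$, to a minimizer of $\cG$, and
\[
\cG(\mu_n)-\inf\cG=o(1/\sigma_n).
\]
Moreover, there is a constant $C$, depending only on $\ell$, such that for all $n\ge1$ and $\nu\in\argmin\cG$
\begin{equation}\label{eq:quant}
W_2^2(\mu_n,\nu)+\sigma_n\big(\cG(\mu_n)-\inf\cG\big)\le C\Big(W_2^2(\mu_0,\nu)+\frac{\cG(\mu_0)-\inf\cG}{L}\Big).
\end{equation}
\end{theorem}

In Hilbert spaces every constant stepsize below $2/L$ is admissible \cite{CW}. Here even the customary choice $\tau=1/L$ has to be excluded.

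\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge2$, $L>0$ and $\tau\ge1/L$. There exist $F,\cH$ satisfying (H1)--(H3) and $\mu_0\in\operatorname{dom}\cH$ such that \eqref{eq:PG}, with $\tau_n\equiv\tau$, determines a unique sequence, and this sequence has two distinct $W_2$-cluster points. The functional $\cH$ can be chosen convex along generalized geodesics with base in its domain.
\end{theorem}

\subsection{Inexact proximal-gradient}

We consider the two error models of \cite{DNV}. A sequence $\{\mu_n\}_n$ has \emph{distance-type errors} $\epsilon_n\ge0$ if, for every $n$,
\begin{equation}\label{eq:dist}
W_2(\mu_{n+1},\rho_{n+1})\le\epsilon_n\quad\text{for some }\rho_{n+1}\in S_{\tau_n}(\mu_n).
\end{equation}
In this case we set $\rho_0:=\mu_0$, $\hat\epsilon_0:=0$ and $\hat\epsilon_n:=\epsilon_{n-1}$. It has \emph{variational-type errors} if, with $\eta_n:=(I-\tau_n\nabla F)_\#\mu_n$,
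\begin{equation}\label{eq:var}
\cH(\mu_{n+1})+\frac{W_2^2(\mu_{n+1},\eta_n)}{2\tau_n}\le\inf_\nu\Big\{\cH(\nu)+\frac{W_2^2(\nu,\eta_n)}{2\tau_n}\Big\}+\frac{\epsilon_n^2}{2\tau_n}.
\end{equation}
In this case we set $\rho_n:=\mu_n$ and $\hat\epsilon_n:=\epsilon_n$.

\begin{theorem}[Convergence of the inexact schemes]\label{thm:inexact}
Let $F$, $\cH$ and $\{\tau_n\}_n$ be as in Theorem~\ref{thm:exact}. Let $\{\mu_n\}_n$ satisfy \eqref{eq:dist} or \eqref{eq:var}, with
\begin{equation}\label{eq:errors}
\sum_{k=0}^\infty\bigg(\sum_{n:\ 2^k\le\sigma_n<2^{k+1}}\frac{\sigma_n}{\tau_n}\,\hat\epsilon_n^{\,2}\bigg)^{1/2}<\infty .
\end{equation}
Then $\cG(\rho_n)-\inf\cG=o(1/\sigma_n)$, and $\{\mu_n\}_n$ converges in $\tau_{w,2}$ to a minimizer of $\cG$.
\end{theorem}

The theorems on convergence of the iterates in \cite[Section 4]{DNV} assume $\sum_n\sigma_n\hat\epsilon_n/\tau_n<\infty$. Then $\hat\epsilon_n=O(1/\sigma_n)$, so the inner sums in \eqref{eq:errors} are $O(2^{-k})$. Theorem~\ref{thm:inexact} therefore contains those statements. It also drops their absolute continuity assumption, which was conjectured in \cite{DNV} to be removable.

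For a constant stepsize the earlier condition reads $\sum_nn\epsilon_n<\infty$, whereas \eqref{eq:errors} holds for every nonincreasing summable sequence, by Cauchy condensation. Summability cannot be dispensed with: take $F=0$, $\cH=0$, and translate by $\epsilon_n$ in a fixed direction at each step.

\subsection{Contributions and structure of the paper}

Our contributions are the following.
\begin{itemize}
\item We prove convergence of exact and inexact proximal-gradient schemes for all lower semicontinuous, geodesically convex $\cH$, and we determine exactly the admissible constant stepsizes. This covers projected gradient descent on any closed geodesically convex set.
\item We replace the discrete evolution variational inequality (EVI), which is false in this setting (Remark~\ref{rem:fejer}), by a regularity estimate for the trajectory. We measure how far the trajectory is from a geodesic on each time interval, and show that this excess decreases by a fixed factor from long intervals to short ones, up to controlled errors.
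\end{itemize}
The closest result without generalized geodesics that we know is due to Muratori and Savar\'e \cite{MS}, who estimate the distance between minimizing movements and an EVI gradient flow. Their scheme has no forward step, and its inputs stay in the domain. Our proof borrows the Lagrangian viewpoint of \cite{CSS}, the fact that forward steps behave well under lower curvature bounds \cite{OP}, and Widman's hole-filling device from elliptic regularity \cite{Wid}. As in \cite{DNV}, the limit is identified through the Opial property of \cite{NS}.

Section~\ref{sec:prelim} collects background material. Theorems~\ref{thm:exact} and~\ref{thm:inexact} are proved together in Section~\ref{sec:conv}, and Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

All random vectors are $\R^d$-valued and square integrable. We denote by $[X]$ the law of $X$, and by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and scalar product of $L^2$. Thus $W_2([X],[Z])\le\|X-Z\|$, and we call the pair $(X,Z)$ \emph{optimal} if equality holds. Given $X$ and a transport plan with first marginal $[X]$, disintegration provides $Z$, on an enlarged probability space, such that $(X,Z)$ is distributed according to that plan. We enlarge the space in this way without further mention.

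\begin{defi}[Convexity]
A functional $\cH$ is \emph{convex along geodesics} if for all $\nu_0,\nu_1\in\operatorname{dom}\cH$ there is an optimal pair $(X,Z)$, with laws $\nu_0,\nu_1$, such that
\begin{equation}\label{eq:convex}
\cH\big([(1-\lambda)X+\lambda Z]\big)\le(1-\lambda)\cH(\nu_0)+\lambda\cH(\nu_1)\quad\text{for all }\lambda\in[0,1].
\end{equation}
It is \emph{convex along generalized geodesics with base $\eta$} if instead \eqref{eq:convex} holds for some $X,Z$ with these laws for which $(Y,X)$ and $(Y,Z)$ are both optimal, with $[Y]=\eta$.
\end{defi}

The first notion agrees with the metric one, since every geodesic is induced by an optimal plan \cite[Theorem 7.2.2]{AGS}.

\begin{example}\label{ex:families}
The Gaussian measures on $\R^2$, degenerate ones included, form a closed geodesically convex set, and so do the product measures. Let $\eta$ be absolutely continuous and non-Gaussian, with standard normal marginals. The projections onto the two axes are gradients of convex functions, so they induce the unique optimal plans from $\eta$ to $\mathcal N(0,1)\otimes\delta_0$ and $\delta_0\otimes\mathcal N(0,1)$. Both targets belong to both families. The midpoint of their generalized geodesic is $(I/2)_\#\eta$, which belongs to neither.
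\end{example}

\begin{defi}[Weak topology]
We denote by $\tau_{w,2}$ the coarsest topology on $\cP_2(\R^d)$ for which $\mu\mapsto\int\varphi\,d\mu$ is continuous whenever $\varphi$ is continuous and $\varphi(x)=o(|x|^2)$ at infinity.
\end{defi}

\begin{theorem}[{\cite[Corollary 3.6, Theorems 4.2 and 5.1]{NS}}]\label{thm:NS}\leavevmode
\begin{itemize}
\item[(i)] A sequence converges in $\tau_{w,2}$ if and only if it is $W_2$-bounded and converges narrowly. Every $W_2$-bounded sequence has such a subsequence.
\item[(ii)] A lower semicontinuous functional that is convex along geodesics is sequentially $\tau_{w,2}$-lower semicontinuous.
\item[(iii)] If $\mu_n\to\mu$ in $\tau_{w,2}$, then for every $\nu\in\cP_2(\R^d)$
\[
W_2^2(\mu,\nu)+\liminf_nW_2^2(\mu_n,\mu)\le\liminf_nW_2^2(\mu_n,\nu).
\]
\end{itemize}
\end{theorem}

By (i), convergence in $\tau_{w,2}$ implies convergence in $W_p$ for $p<2$. Under (H1)--(H3) we have $\cH\ge\inf\cG-\cE_F$, so for $\tau<1/L$ the problem defining $J_{\tau,\cH}$ has bounded sublevels. By (i) and (ii), the set $S_\tau(\mu)$ is then nonempty for every $\mu$.

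\section{Convergence analysis}\label{sec:conv}

In this section the hypotheses of Theorem~\ref{thm:inexact} are in force. The exact scheme is the case $\epsilon_n\equiv0$. Replacing $(F,\cH,\tau_n)$ by $(F/L,\cH/L,L\tau_n)$ changes neither the schemes nor \eqref{eq:quant}. It preserves \eqref{eq:errors}, because a rescaled dyadic interval meets at most two dyadic intervals. We may thus assume
\[
L=1,\qquad\tau_n\le\ell<1,\qquad\inf\cG=0 .
\]
The letter $C$ denotes constants that depend only on $\ell$. We put $G_n:=\cG(\rho_n)$, which is finite for $n\ge1$, and $e_n:=\hat\epsilon_n/\tau_n$.

\subsection{A Lagrangian form of the two schemes}

For a random vector $X_n$ with law $\rho_n$, define
\begin{align*}
f_n(Y)&:=\mathbb E\big[F(X_n+Y)-F(X_n)-\nabla F(X_n)\cdot Y\big],\\
\Psi_n(Y)&:=\cG([X_n+Y])-f_n(Y)=\cH([X_n+Y])+\cE_F(\rho_n)+\langle\nabla F(X_n),Y\rangle .
\end{align*}
The function $f_n$ is convex on $L^2$, and $0\le f_n(Y)\le\frac12\|Y\|^2$. The function $\Psi_n$ differs from $\cH([X_n+\cdot\,])$ by an affine term, so it inherits the inequalities \eqref{eq:convex}.

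\begin{lemma}\label{lem:lift}
There are random vectors $X_n$, with $[X_n]=\rho_n$, such that $v_n:=(X_{n+1}-X_n)/\tau_n$ satisfies
\begin{equation}\label{eq:lift}
\Psi_n(\tau_nv_n)+\frac{\tau_n}2\|v_n\|^2\le\Psi_n(Y)+\frac{\|Y\|^2}{2\tau_n}+e_n\|Y-\tau_nv_n\|+\frac{\tau_n}2e_n^2
\end{equation}
for all $n$ and all $Y$, on any enlargement of the probability space.
\end{lemma}

\begin{proof}
Given $X_n$, let $\hat X_n:=X_n$ in case \eqref{eq:var}. In case \eqref{eq:dist}, choose $\hat X_n$ with law $\mu_n$ and $\|\hat X_n-X_n\|\le\hat\epsilon_n$. Let $P$ and $\hat P$ be the images of $X_n$ and $\hat X_n$ under $I-\tau_n\nabla F$. This map is nonexpansive, so $\|\hat P-P\|\le\hat\epsilon_n$. Choose $X_{n+1}$, with law $\rho_{n+1}$, so that $(\hat P,X_{n+1})$ is optimal. The whole sequence can be realized as a Markov chain. In both cases, for every $Z$,
\[
\cH(\rho_{n+1})+\frac{\|X_{n+1}-\hat P\|^2}{2\tau_n}\le\cH([Z])+\frac{\|Z-\hat P\|^2}{2\tau_n}+\frac{\hat\epsilon_n^{\,2}}{2\tau_n}.
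\]
Replacing $\hat P$ by $P$ changes the difference of the two sides by at most $e_n\|Z-X_{n+1}\|$. Taking $Z=X_n+Y$ and expanding the squares gives \eqref{eq:lift}.
\end{proof}

Whenever $G_n<\infty$, set
\[
q_n:=\frac{2(G_n-G_{n+1})}{\tau_n}-\|v_n\|^2 .
\]
For $t\in[\sigma_n,\sigma_{n+1})$ we write $v(t)=v_n$, $e(t)=e_n$, $q(t)=q_n$ and
\[
X(t):=X_n+(t-\sigma_n)v_n,\qquad\rho(t):=[X(t)].
\]
Since $\sigma_1<1$, the function $q$ is defined on $[1,\infty)$. If $b_k$ denotes the inner sum in \eqref{eq:errors}, then $2^k\int_{2^k}^\infty e^2\le\sum_{i\ge k-1}2^{k-i}b_i$ for $k\ge1$. Taking square roots and summing, we find
\begin{equation}\label{eq:errors2}
\sum_{k\ge0}\Big(2^k\int_{2^k}^\infty e^2\Big)^{1/2}<\infty .
\end{equation}
In particular $e\in L^2(0,\infty)$ and $\hat\epsilon_n\to0$.

We will test \eqref{eq:lift} in three ways: by not moving, by moving towards a later iterate, and by moving towards a minimizer.

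\begin{lemma}\label{lem:energy}
If $G_n<\infty$ and $m\ge n$, then
\[
G_m\le G_n+C\int_{\sigma_n}^\infty e^2,\qquad
\int_{\sigma_n}^\infty\big(\|v\|^2+|q|\big)\le C\Big(G_n+\int_{\sigma_n}^\infty e^2\Big).
\]
\end{lemma}

\begin{proof}
The choice $Y=0$ in \eqref{eq:lift} gives
\[
\frac{2(G_k-G_{k+1})}{\tau_k}\ge(1-\ell)\|v_k\|^2-2e_k\|v_k\|-e_k^2\ge\frac{1-\ell}2\|v_k\|^2-Ce_k^2 .
\]
Hence $g_k:=2(G_k-G_{k+1})/\tau_k+Ce_k^2$ is nonnegative, and $\|v_k\|^2+|q_k|$ is at most a constant times $g_k+e_k^2$. Multiply by $\tau_k$, sum, and use $\cG\ge0$.
\end{proof}

\subsection{Decay of the excess}

For $0\le a<b$, define the \emph{excess} of the trajectory on $[a,b]$ by
\[
D(a,b):=\int_a^b\|v\|^2-\frac{W_2^2(\rho(a),\rho(b))}{b-a}.
\]
If $\bar v$ is the average of $v$ on $[a,b]$, then $W_2(\rho(a),\rho(b))\le(b-a)\|\bar v\|$. Consequently
\begin{equation}\label{eq:variance}
\int_a^b\|v-\bar v\|^2\le D(a,b)\le\int_a^b\|v\|^2 .
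\end{equation}

\begin{lemma}\label{lem:excess}
Let $a<b<c$. Suppose that $X(b)-(b-a)u$ and $X(b)+(c-b)w$ have laws $\rho(a)$ and $\rho(c)$, and that each forms an optimal pair with $X(b)$. Then
\begin{equation}\label{eq:super}
\frac{(b-a)(c-b)}{c-a}\|u-w\|^2\le D(a,c)-D(a,b)-D(b,c).
\end{equation}
In particular, $D$ is superadditive and nondecreasing under inclusion of intervals. If $b=\sigma_n$, then also
\begin{equation}\label{eq:increment}
\frac{\sigma_n-a}{\sigma_{n+1}-a}\|u-v_n\|^2\le\frac{D(a,\sigma_{n+1})-D(a,\sigma_n)}{\tau_n}.
\end{equation}
\end{lemma}

\begin{proof}
We have $W_2(\rho(a),\rho(c))\le\|(b-a)u+(c-b)w\|$, that is,
\[
\frac{W_2^2(\rho(a),\rho(c))}{c-a}\le(b-a)\|u\|^2+(c-b)\|w\|^2-\frac{(b-a)(c-b)}{c-a}\|u-w\|^2 .
\]
When both pairs are optimal, this is \eqref{eq:super}. The displayed inequality itself does not use optimality. It therefore applies with $c=\sigma_{n+1}$ and $w=v_n$, which gives \eqref{eq:increment}.
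\end{proof}

For $s\in[\sigma_n,\sigma_{n+1})$ and $a<\sigma_n$, we denote the right-hand side of \eqref{eq:increment} by $p(a,s)$. It is nonnegative, and telescoping gives
\begin{equation}\label{eq:telescope}
\int_1^Mp(a,a+T)\,dT\le D(a,a+M+1)\qquad\text{for }M\ge1 .
\end{equation}
The next lemma is the central estimate. What matters is that the coefficient $\kappa$ is smaller than one.

\begin{lemma}\label{lem:local}
Let $\kappa:=(1+\ell)/2$. There are $K>0$ and $T_0\ge6$, depending only on $\ell$, such that for all $a\ge1$, $T\ge T_0$ and $s:=a+T$
\begin{multline}\label{eq:local}
(1+K)D(s,s+T-1)+KD(a,a+T-1)+\int_s^{s+T}\big(q(t)-q(s)\big)\,dt\\
\le\kappa Tp(a,s)+KD(a,a+2T+1)+KTe(s)^2 .
\end{multline}
\end{lemma}

\begin{proof}
Let $s\in[\sigma_n,\sigma_{n+1})$ and $\tau:=\tau_n$. The function $t\mapsto\int_{\sigma_n}^t(q-q_n)$ vanishes at $s$ and is affine between consecutive times $\sigma_k$. Hence there is $m$ with $|\sigma_m-(s+T)|\le1$ and
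\begin{equation}\label{eq:choice}
\int_s^{s+T}(q-q_n)\le\int_{\sigma_n}^{\sigma_m}(q-q_n).
\end{equation}
Put $\Delta:=\sigma_m-\sigma_n\in[T-1,T+2]$ and $\lambda:=\tau/\Delta$. Choose $w$ so that $(X_n,X_n+\Delta w)$ is an optimal pair, with laws $\rho_n,\rho_m$, satisfying \eqref{eq:convex}. Then
\[
\Psi_n(\tau w)\le(1-\lambda)G_n+\lambda G_m-\lambda f_n(\Delta w).
\]
Moreover, $\tau v_n=\lambda\Delta w+(1-\lambda)\frac{\tau(v_n-w)}{1-\lambda}$, so the convexity of $f_n$ gives
\[
\Psi_n(\tau v_n)=G_{n+1}-f_n(\tau v_n)\ge G_{n+1}-\lambda f_n(\Delta w)-\frac{\tau^2}{2(1-\lambda)}\|v_n-w\|^2 .
\]
Insert these bounds in \eqref{eq:lift} with $Y=\tau w$. The terms $\lambda f_n(\Delta w)$ cancel. After multiplication by $2/\lambda$ we obtain
\[
2(G_n-G_m)-\Delta\|w\|^2-\Delta q_n\le\Delta\Big(\frac{\tau}{1-\lambda}\|v_n-w\|^2+2e_n\|v_n-w\|+e_n^2\Big).
\]
Since $2(G_n-G_m)=\int_{\sigma_n}^{\sigma_m}(q+\|v\|^2)$, the left-hand side equals $D(\sigma_n,\sigma_m)+\int_{\sigma_n}^{\sigma_m}(q-q_n)$.

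Fix $\ell<\ell_1<\ell_2<\kappa$, depending only on $\ell$. For $T_0$ large, $\tau/(1-\lambda)\le\ell_1$. Let $u$ be as in Lemma~\ref{lem:excess}, with $b=\sigma_n$. The triangle and Young inequalities give $K_0=K_0(\ell)$ such that
\begin{equation}\label{eq:local2}
D(\sigma_n,\sigma_m)+\int_{\sigma_n}^{\sigma_m}(q-q_n)\le\Delta\big(\ell_2\|v_n-u\|^2+K_0\|u-w\|^2+K_0e_n^2\big).
\end{equation}
We have $\sigma_n-a\ge T-1$. Increasing $T_0$ if necessary, we deduce from \eqref{eq:increment} and \eqref{eq:super} that
\begin{align*}
\ell_2\Delta\|v_n-u\|^2&\le\ell_2(T+2)\frac T{T-1}\,p(a,s)\le\kappa Tp(a,s),\\
\Delta\|u-w\|^2&\le3\big(D(a,\sigma_m)-D(a,\sigma_n)-D(\sigma_n,\sigma_m)\big).
\end{align*}
Substitute in \eqref{eq:local2} and set $K:=3K_0$. The claim follows from \eqref{eq:choice} and the inclusions
\[
[s,s+T-1]\subset[\sigma_n,\sigma_m],\qquad[a,a+T-1]\subset[a,\sigma_n],\qquad[a,\sigma_m]\subset[a,a+2T+1].\qedhere
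\]
\end{proof}

When \eqref{eq:local} is integrated in $a$, the contribution of $q$ reduces to a boundary term. The remaining inequality can be iterated over scales.

\begin{proposition}[Decay of the excess]\label{prop:decay}
There is $\gamma\in(0,1)$, depending only on $\ell$, such that for all $N\ge1$
\[
\int_{2N}^\infty D(a,a+6)\,da\le CN^{-\gamma}\int_N^\infty\big(\|v\|^2+|q|\big)+C\int_N^\infty e^2 .
\]
\end{proposition}

\begin{proof}
Let $Q:=\int_N^\infty(\|v\|^2+|q|)$, which is finite by Lemma~\ref{lem:energy}. By averaging, there is $a_0\in[N,2N]$ with
\[
\int_{a_0}^{a_0+2\sqrt N}\big(\|v\|^2+|q|\big)\le\frac{2Q}{\sqrt N}.
\]
Set $B:=2Q/\sqrt N+\int_N^\infty e^2$ and
\[
A(T):=\frac1T\int_{a_0}^\infty D(a,a+T)\,da,\qquad A^*(T):=\sup_{0<t\le T}A(t).
\]
By \eqref{eq:variance} and Fubini's theorem, $A\le Q$ and
\begin{equation}\label{eq:shift}
\int_{a_0}^\infty D(a+h,a+h+t)\,da\ge t\big(A(t)-B\big)\qquad\text{if }h\ge0,\ t>0,\ h+t\le2\sqrt N .
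\end{equation}
Let $T_0\le T\le\sqrt N$. Fubini's theorem also gives
\[
\int_{a_0+T}^\infty\int_s^{s+T}\big(q(t)-q(s)\big)\,dt\,ds=-\int_{a_0+T}^{a_0+2T}(a_0+2T-t)\,q(t)\,dt\ge-TB .
\]
Integrating \eqref{eq:local} over $a\ge a_0$, we therefore find
\begin{equation}\label{eq:integrated}
(1+2K)(T-1)A(T-1)\le\kappa T\int_{a_0}^\infty p(a,a+T)\,da+K(2T+1)A(2T+1)+CTB .
\end{equation}

Let $\delta\in(0,1/4)$, to be fixed below, and put $M_0:=T_0/\delta^2$. Suppose $M_0\le M\le\sqrt N$. By \eqref{eq:telescope}, there is $T\in[\delta M,M]$ with
\begin{equation}\label{eq:goodT}
\int_{a_0}^\infty p(a,a+T)\,da\le\frac{(M+1)A(M+1)}{(1-\delta)M}\le\frac{1+\delta}{1-\delta}A^*(3M).
\end{equation}
Note that $T\ge T_0$ and $1/T\le\delta$. If $0<t\le\delta^2M$, an interval of length $T-1$ contains $\lfloor(T-1)/t\rfloor$ consecutive intervals of length $t$. Their total length is at least $T-1-t\ge(1-2\delta)T$. Superadditivity of $D$ and \eqref{eq:shift} then yield
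\[
(1-2\delta)T\big(A(t)-B\big)\le(T-1)A(T-1).
\]
Combining this with \eqref{eq:integrated} and \eqref{eq:goodT}, we arrive at
\begin{equation}\label{eq:hole}
A^*(\delta^2M)\le\theta A^*(3M)+CB,\qquad
\theta:=\frac{\kappa\frac{1+\delta}{1-\delta}+K(2+\delta)}{(1+2K)(1-2\delta)} .
\end{equation}
As $\delta\to0$, the factor $\theta$ tends to $(\kappa+2K)/(1+2K)<1$. We fix $\delta=\delta(\ell)$ so that $\theta<1$.

Let $i\ge0$ be the first integer with $(\delta^2/3)^i\sqrt N<M_0$. Apply \eqref{eq:hole} with $M=(\delta^2/3)^j\sqrt N$ for $0\le j<i$. Since $\delta^2M_0\ge6$ and $A\le Q$, we obtain $A(6)\le\theta^iQ+CB$, also when $i=0$. Finally, $i\ge\log(\sqrt N/M_0)/\log(3/\delta^2)$, so $\theta^i\le CN^{-\gamma}$ for some $\gamma=\gamma(\ell)\in(0,1/2]$. The result follows because $a_0\le2N$.
\end{proof}

\subsection{Convergence of the iterates}

Small excess gives an approximate discrete EVI along a subsequence. For $j\ge1$ put $I_j:=[3j,3j+5]$ and $D_j:=D(3j,3j+5)$.

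\begin{lemma}\label{lem:fejer}
There are times $t_j\in[3j,3j+2]\cap\{\sigma_n\}_n$ with the following property. For $\nu\in\argmin\cG$, the distances $r_j:=W_2(\rho(t_j),\nu)$ satisfy
\begin{equation}\label{eq:fejer}
r_{j+1}^2+2\cG(\rho(t_j))\le r_j^2+C\Big(r_jD_j^{1/2}+\int_{I_j}\|v\|^2+(1+r_j^2)\int_{I_j}e\Big)
\end{equation}
for all sufficiently large $j$, and for all $j\ge1$ if the scheme is exact.
\end{lemma}

\begin{proof}
Consider the three functions
\[
s\mapsto\int_{I_j}\|v(t)-v(s)\|\,dt,\qquad s\mapsto\|v(s)\|^2,\qquad s\mapsto e(s)
\]
on $[3j,3j+1]$. By Markov's inequality, there is a point $s$ at which each is at most four times its mean. Let $s\in[\sigma_n,\sigma_{n+1})$ and set $t_j:=\sigma_{n+1}$. Using \eqref{eq:variance} for the first function, we get
\begin{equation}\label{eq:good}
\int_{I_j}\|v-v_n\|\le CD_j^{1/2},\qquad\|v_n\|^2\le4\int_{I_j}\|v\|^2,\qquad e_n\le4\int_{I_j}e .
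\end{equation}

Choose $U$ so that $(X_{n+1},X_{n+1}+U)$ is an optimal pair, with laws $\rho_{n+1},\nu$, satisfying \eqref{eq:convex}. Then $\|U\|=r_j$ and $\Psi_n(\tau_nv_n+U)\le\cG(\nu)=0$. Hence $\Psi_n(\tau_nv_n+\lambda U)\le(1-\lambda)\Psi_n(\tau_nv_n)$ for $\lambda\in(0,1]$. Testing \eqref{eq:lift} with $Y=\tau_nv_n+\lambda U$ gives
\[
G_{n+1}-\tfrac12\|v_n\|^2\le\Psi_n(\tau_nv_n)\le\langle v_n,U\rangle+\frac{\lambda r_j^2}{2\tau_n}+e_nr_j+\frac{\tau_ne_n^2}{2\lambda}.
\]
Take $\lambda=\tau_ne_n=\hat\epsilon_n$, which is at most one for large $j$, or let $\lambda\downarrow0$ if $e_n=0$. This yields
\begin{equation}\label{eq:subgradient}
G_{n+1}\le\langle v_n,U\rangle+\tfrac12\|v_n\|^2+e_n(1+r_j^2).
\end{equation}
Let $h:=t_{j+1}-t_j\in[1,5]$ and $V:=X(t_{j+1})-X(t_j)$. Since $[t_j,t_{j+1}]\subset I_j$,
\[
r_{j+1}^2\le\|U-V\|^2\le r_j^2-2h\langle v_n,U\rangle+2r_j\int_{I_j}\|v-v_n\|+5\int_{I_j}\|v\|^2 .
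\]
We conclude by \eqref{eq:subgradient}, \eqref{eq:good} and $G_{n+1}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:inexact}]
\emph{Boundedness.} Fix $\nu\in\argmin\cG$. Let $c_0:=0$ for the exact scheme and $c_0:=1$ otherwise, and define
\[
\Lambda_j:=c_0+r_j^2+2\sum_{1\le i<j}\cG(\rho(t_i)),\qquad\Lambda_j^*:=\max_{1\le i\le j}\Lambda_i .
\]
Whenever \eqref{eq:fejer} holds, we have
\begin{equation}\label{eq:Lambda}
\Lambda_{j+1}\le\Lambda_j+\omega_j,\qquad
\omega_j:=C\Big(\Lambda_j^{1/2}D_j^{1/2}+\int_{I_j}\|v\|^2+\Lambda_j\int_{I_j}e\Big).
\end{equation}
Let $N=2^k\ge8$ and $\beta_k:=\big(N\int_{N/4}^\infty e^2\big)^{1/2}$. The sequence $\{\beta_k\}_k$ is summable by \eqref{eq:errors2}. Some index $i\in[N/8,N/4)$ satisfies $\cG(\rho(t_i))\le4\Lambda_N/N$, and $N/4\le t_i\le N$. Lemma~\ref{lem:energy}, applied at time $t_i$, gives
\[
\int_N^\infty\big(\|v\|^2+|q|\big)\le\frac CN\big(\Lambda_N+\beta_k^2\big).
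\]
We have $I_j\subset[a,a+6]$ for $a\in[3j-1,3j]$. Proposition~\ref{prop:decay} therefore implies
\[
\sum_{j\ge N}D_j\le\int_{2N}^\infty D(a,a+6)\,da\le\frac CN\big(N^{-\gamma}\Lambda_N+\beta_k^2\big).
\]
Each point lies in at most two of the intervals $I_j$. By the Cauchy--Schwarz inequality,
\[
\sum_{N\le j<2N}D_j^{1/2}\le C\big(N^{-\gamma/2}\Lambda_N^{1/2}+\beta_k\big),\qquad
\sum_{N\le j<2N}\int_{I_j}e\le C\beta_k .
\]
Either $\beta_k=0$ or $\Lambda_N\ge1$. In both cases these estimates give
\begin{equation}\label{eq:block}
\sum_{N\le j<2N}\omega_j\le\zeta_k\Lambda_{2N}^*,\qquad\zeta_k:=C\big(2^{-k\gamma/2}+\beta_k+\beta_k^2\big),
\end{equation}
and $\sum_k\zeta_k<\infty$. Choose $k_0\ge3$ so that $\zeta_k\le1/2$ for $k\ge k_0$ and \eqref{eq:Lambda} holds for $j\ge2^{k_0}$. Then $(1-\zeta_k)\Lambda_{2N}^*\le\Lambda_N^*$ for $k\ge k_0$, whence
\begin{equation}\label{eq:bounded}
\sup_j\Lambda_j\le\Lambda^*_{2^{k_0}}\prod_{k\ge k_0}(1-\zeta_k)^{-1}<\infty .
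\end{equation}

\emph{Convergence of the values.} By \eqref{eq:bounded}, the series $\sum_i\cG(\rho(t_i))$ converges. For large $n$, at least $\sigma_n/12$ of the times $t_i$ lie in $[\sigma_n/2,\sigma_n]$. Averaging the first inequality of Lemma~\ref{lem:energy} over these times and using \eqref{eq:errors2}, we get
\[
\sigma_nG_n\le12\sum_{i:\ t_i\ge\sigma_n/2}\cG(\rho(t_i))+C\sigma_n\int_{\sigma_n/2}^\infty e^2\longrightarrow0 .
\]

\emph{Convergence of the iterates.} By \eqref{eq:block} and \eqref{eq:bounded}, $\sum_j\omega_j<\infty$. Hence $\Lambda_j$ converges by \eqref{eq:Lambda}, and so does $r_j$. For $t\in I_j$,
\begin{equation}\label{eq:between}
\big|W_2(\rho(t),\nu)-r_j\big|\le\Big(5\int_{I_j}\|v\|^2\Big)^{1/2},
\end{equation}
and the right-hand side tends to zero. Thus $R(\nu):=\lim_nW_2^2(\rho_n,\nu)$ exists and is finite for every minimizer $\nu$.

The functional $\cE_F$ is continuous and convex along every coupling, so $\cG$ is lower semicontinuous and convex along geodesics. By Theorem~\ref{thm:NS}(i)--(ii), every subsequence of $\{\rho_n\}_n$ has a further subsequence converging in $\tau_{w,2}$ to a minimizer. If $\nu$ and $\nu'$ are two such limits, Theorem~\ref{thm:NS}(iii) gives
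\[
W_2^2(\nu,\nu')+R(\nu)\le R(\nu'),\qquad W_2^2(\nu,\nu')+R(\nu')\le R(\nu).
\]
Hence $\nu=\nu'$, and $\{\rho_n\}_n$ converges. Since $W_2(\mu_n,\rho_n)\le\hat\epsilon_n\to0$, the sequence $\{\mu_n\}_n$ is bounded and has the same narrow limit. It therefore converges in $\tau_{w,2}$.

\emph{The bound \eqref{eq:quant}.} Let the scheme be exact, with $G_0<\infty$. Then $k_0$ and the product in \eqref{eq:bounded} depend only on $\ell$. By Lemma~\ref{lem:energy}, $\{G_n\}_n$ is nonincreasing and $\int_0^\infty\|v\|^2\le CG_0$. Consequently
\[
W_2(\rho(t),\nu)\le W_2(\mu_0,\nu)+C(tG_0)^{1/2}.
\]
This proves \eqref{eq:quant} when $\sigma_n\le12$. Together with \eqref{eq:bounded}, it also gives $\sup_j\Lambda_j\le C(W_2^2(\mu_0,\nu)+G_0)$. For $\sigma_n>12$ the distance is then controlled by \eqref{eq:between}. The value is controlled by $\sigma_nG_n\le C\sum_i\cG(\rho(t_i))$, which follows from monotonicity.
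\end{proof}

\begin{remark}[Constrained problems]
Let $\mathcal K\subset\cP_2(\R^d)$ be nonempty, closed and geodesically convex. Its indicator function satisfies (H2), and \eqref{eq:PG} becomes the projected gradient method
\[
\mu_{n+1}\in\operatorname{Proj}_{\mathcal K}\big((I-\tau_n\nabla F)_\#\mu_n\big).
\]
If $\cE_F$ attains its minimum on $\mathcal K$, Theorem~\ref{thm:exact} applies whichever projection is selected at each step. If $\mathcal K$ contains a measure of finite entropy, we may also add the entropy to $\cH$. For integrable $e^{-F}$, the resulting problem is variational inference over $\mathcal K$ with target proportional to $e^{-F}$.
\end{remark}

\begin{remark}[Inexact JKO]
For $F=0$ every $L>0$ is admissible, so Theorem~\ref{thm:inexact} covers inexact JKO schemes with bounded stepsizes. In particular, errors that carry the input outside the domain do not make generalized geodesics necessary. In this case \eqref{eq:errors} is somewhat stronger than the conditions $\sum_n\epsilon_n<\infty$ and $\sum_n\sigma_n\hat\epsilon_n^{\,2}/\tau_n<\infty$ of \cite[Section 3]{DNV}.
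\end{remark}

\section{Sharpness of the stepsize condition}\label{sec:sharp}

The counterexamples use measures with two atoms in the plane. For $(t,s)\in\R\times[-1,1]$ let
\[
m(t,s):=\tfrac12\delta_{(t+s,\,1)}+\tfrac12\delta_{(t-s,\,-1)} .
\]
Comparing the two matchings of the atoms and using $ss'\ge-1$, we find
\[
W_2^2\big(m(t,s),m(t',s')\big)=(t'-t)^2+\min\big\{(s'-s)^2,\ (s'+s)^2+4\big\}=(t'-t)^2+(s'-s)^2 .
\]
Thus $m$ is an isometric embedding, and the horizontal matching is always optimal.

Given a continuous convex function $h$ on $\R\times[-1,1]$, set $\cH(m(t,s)):=h(t,s)$, and $\cH:=+\infty$ outside the image of $m$. Then $\cH$ satisfies (H2). Horizontal matchings compose, so $\cH$ is also convex along generalized geodesics with base in its domain.

Take $F(x):=x_2^2/2$, so that $L=1$ and $\cG(m(t,s))=h(t,s)+1/2$. The forward step moves the atoms of $m(t,s)$ to the heights $\pm(1-\tau)$. Comparing the two matchings again, we see that $m(t',s')\in S_\tau(m(t,s))$ if and only if $(t',s')$ minimizes
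\begin{equation}\label{eq:step}
2\tau h(t',s')+(t'-t)^2+\min\big\{(s'-s)^2,\ (s'+s)^2+4(1-\tau)\big\}
\end{equation}
over $\R\times[-1,1]$. The extra cost $4(1-\tau)$ of exchanging the two heights vanishes at $\tau=1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By rescaling we may assume $L=1$. We may also assume $d=2$, since the construction is unchanged when $\R^2$ is embedded in $\R^d$.

If $\tau>1$, take $h=0$. The unique minimizer of \eqref{eq:step} is $(t,-s)$, so $\mu_0=m(0,1)$ generates $\mu_n=m(0,(-1)^n)$.

Now let $\tau=1$. Put $t_n:=2^{-n}$ and $s_n:=(-1)^n$. For $n\ge1$ define the affine functions
\[
h_n(t,s):=t_nt-\frac{t_n^2}2+\frac{t_n^2}{16}(1-s_ns),
\]
and let $h:=\sup_{n\ge1}h_n$. This function is convex and Lipschitz. Since $h_n\to0$ pointwise and $h_n(0,s)<0$, we have $h\ge0$ and $h(0,s)=0$. Hence (H3) holds. For $k\ne n$ we have $|t_n-t_k|\ge t_k/2$, and therefore
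\[
h_k(t_n,s_n)\le\frac{t_n^2}2-\frac{(t_n-t_k)^2}2+\frac{t_k^2}8\le\frac{t_n^2}2=h_n(t_n,s_n).
\]
So $h=h_n$ at $(t_n,s_n)$. For the input $(t_{n-1},s_{n-1})$, the function \eqref{eq:step} is bounded below by
\[
2h_n(t',s')+(t'-2t_n)^2+(|s'|-1)^2=2t_n^2+(t'-t_n)^2+\frac{t_n^2}8(1-s_ns')+(|s'|-1)^2 .
\]
This lower bound has the unique minimizer $(t_n,s_n)$, where it agrees with \eqref{eq:step}. Thus $\mu_0=m(1,1)$ generates the unique sequence $\mu_n=m(2^{-n},(-1)^n)$. Its cluster points $m(0,1)$ and $m(0,-1)$ are distinct.
\end{proof}

\begin{remark}[Failure of Fej\'er monotonicity]\label{rem:fejer}
The discrete EVI used in \cite{SKL,DNV} can fail within the range of Theorem~\ref{thm:exact}. Take $\tau=3/4$, $2\tau h(t,s)=\max\{0,3+s-2t\}$ and $\mu_0=m(0,1)$. Then \eqref{eq:step} is at least
\[
2+(t'-1)^2+\min\big\{(s'-\tfrac12)^2+\tfrac34,\ (s'+1)(s'+2)\big\}.
\]
This expression has the unique minimizer $(1,-1)$, where it agrees with \eqref{eq:step}. Hence $\mu_1=m(1,-1)$. The distance to the minimizer $m(2,1)$ increases from $2$ to $\sqrt5$.
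\end{remark}

\section*{Conclusions}

Convexity along geodesics suffices for the Wasserstein proximal-gradient algorithm, with exact or inexact steps. In dimension at least two, a constant stepsize guarantees convergence on this whole class exactly when $\tau<1/L$.

Some questions remain open. Our proof gives a large constant in \eqref{eq:quant}, and we do not know its optimal dependence on $\ell$. We also do not know whether \eqref{eq:errors} can be replaced by summability for irregular error sequences. Finally, the backward step may be a nonconvex problem in this setting. Theorem~\ref{thm:inexact} gives a sufficient accuracy for it, but does not address the cost of reaching that accuracy.

\end{document}
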